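# Lower-Bounded Clustering at Small Deletion Distance from a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower-bounded clustering asks for a partition of $n$ objects into sets of cardinality at least $k$ with the smallest possible maximum radius or diameter. For non-metric distances, Casel (IPEC 2018) gave parameterised approximations of ratio 3 for radius and 2 for diameter, with the vertex cover number $p_c$ of the conflict graph as parameter. We examine how far these results extend to the smaller parameter $q$, the number of objects whose deletion leaves a metric.

The two objectives separate. For radius, there is no constant factor parameterised approximation, unless $\mathsf{FPT}=\mathsf{W}[1]$. For diameter, we give a 6-approximation with running time $2^{O(q\log q)}n^{O(1)}$, while no parameterised approximation has a ratio below 3, unless $\mathsf{FPT}=\mathsf{W}[1]$. Under the exponential time hypothesis (ETH), the exponent $q\log q$ is optimal for every constant ratio, even with $p_c$ in place of $q$.

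For radius, ratio 3 can be recovered in time $(q/\varepsilon)^{O(q)}n^{O(1)}$ if clusters of cardinality $(1-\varepsilon)k$ are accepted and $k\ge 4q/\varepsilon$. Here the ratio is optimal unless $\mathsf{FPT}=\mathsf{W}[2]$, and the exponent of $1/\varepsilon$ is optimal up to a constant factor under ETH.

**Keywords and phrases** clustering, triangle inequality, parameterised approximation, lower bounds

## 1 Introduction

How much damage can a few badly behaved objects do to a clustering problem? For lower-bounded clustering, also known as $r$-gather, both the maximum radius and the maximum diameter can be approximated with ratio 2 on metric instances [2, 3]. For arbitrary distances, no constant ratio is possible in polynomial time, unless $\mathsf{P}=\mathsf{NP}$ [2].

Casel [5] studied the instances in between by means of *conflicts*, the pairs which form the long side of a violated triangle. If $p_c$ vertices cover all conflicts, her algorithms achieve ratio 2 for diameter and ratio 3 for radius in time $2^{O(p_c\log p_c)}n^{O(1)}$. She proved that this ratio is optimal for radius, unless $\mathsf{FPT}=\mathsf{W}[2]$, and asked whether the running times for diameter can be made single-exponential.

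The same paper considers and rejects another approach, which is to delete a few vertices so that the rest is metric. Deletion can increase the optimum arbitrarily, as the deleted vertices may be needed to fill up clusters. This objection does not apply if we keep those vertices and only use their number $q$ as the parameter. We always have $q\le p_c$, and a single object which is too close to all others gives $q=1$ with $p_c=n-2$. For the travelling salesman problem, this parameter was introduced in [14], and related parameterised approximations appear in [4, 13]. We are not aware of earlier results on it for lower-bounded clustering.

The smaller parameter brings a new difficulty. Outside a vertex cover of the conflicts, two vertices which are close to the same exceptional vertex are close to each other. Every exceptional vertex hence has an approximate location. With parameter $q$, it can be close to many unrelated parts of the metric, and an algorithm has to decide where its cluster should go.

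We show that for radius this decision is $\mathsf{W}[1]$-hard, whatever constant ratio is allowed. A slight relaxation of the cardinality constraint restores ratio 3, provided that $k$ is large compared to $q$. For diameter, no relaxation is needed: we obtain ratio 6, and we prove that ratios below 3 are $\mathsf{W}[1]$-hard. Finally, we show that under ETH the order of the exponent is optimal both for our diameter algorithm and for that of [5] with parameter $p_c$. This answers the question on single-exponential time for that parameter.

## 2 Preliminaries

We refer to [7] for parameterised complexity, including the $\mathsf{W}[1]$-hardness of Multicoloured Clique and Multicoloured Independent Set and the $\mathsf{W}[2]$-hardness of Set Cover. The $\mathcal O^*$-notation hides factors polynomial in the input size. In a graph, $N[v]$ is the closed neighbourhood of $v$, and $B(v,j)$ is the set of vertices at most $j$ edges away from $v$.

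### 2.1 Problem Definition

An instance consists of a set $V$ of $n$ vertices, an integer $k\le n$ and a symmetric non-negative distance $d$ with $d(v,v)=0$. In the terms of [2, 5], this is a complete weighted graph. A *$k$-cluster* is a partition of $V$ into sets of cardinality at least $k$.

The *diameter* of a set $P$ is $\max_{u,v\in P}d(u,v)$. Its *radius* is $\min_{c\in P}\max_{v\in P}d(c,v)$, and a minimising $c$ is a *centre*. We write rad-$k$-cluster and diam-$k$-cluster for the problems of minimising the largest radius and the largest diameter, respectively.

An *$\varepsilon$-relaxed $r$-approximation*, for $0<\varepsilon<1$, is a partition into sets of cardinality at least $(1-\varepsilon)k$ whose value is at most $r$ times that of an optimal $k$-cluster.

### 2.2 Conflicts and Modulators

A pair $\{u,v\}$ is a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some $x\in V$. The vertex cover number of the graph formed by the conflicts is $p_c$.

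A *modulator* is a set $X\subseteq V$ such that the restriction of $d$ to $M=V\setminus X$ satisfies the triangle inequality, and $q$ is the smallest size of a modulator. A vertex cover of the conflicts is a modulator, so $q\le p_c$. Branching on violated triangles finds a smallest modulator in time $\mathcal O^*(3^q)$. We therefore assume that $X$ is given and that $q\ge1$.

### 2.3 Containers

As in [2, 3, 5], our algorithms finish with a flow computation. A *container* is a set $Y\subseteq M$ with an integer *demand*. To *fill* a family of containers means to assign each vertex of $M$ to one container which includes it, such that all demands are met. This is possible if and only if

- **(i)** the containers cover $M$, and
- **(ii)** each container has a subset, its *reserve*, of cardinality at least its demand, and the reserves are pairwise disjoint.

A maximum flow finds such reserves if they exist.

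In each analysis we fix an optimal solution of value $D$. Let $Q_1,\dots,Q_t$ be its clusters which meet $X$, so $t\le q$. Put $X_i=Q_i\cap X$ and $k_i=\max\{0,k-|X_i|\}$. All our algorithms guess $D$ and $X_1,\dots,X_t$, for which there are $q^{O(q)}n^2$ possibilities. Guessing means trying every possibility and returning the best feasible result.

## 3 Guessing Centres

If we can afford to guess one vertex for each $Q_i$, the method behind Theorems 1 and 4 of [5] still applies.

For radius, guess the centre of each $Q_i$. Its container consists of the vertices of $M$ within distance $D$ of this centre and has demand $k_i$. Among the uncovered vertices, choose a maximal set of *leaders* at pairwise distance more than $2D$. Each leader receives its ball of radius $2D$ in $M$ as a container with demand $k$. Finally, remove each guessed centre from all containers but its own.

For diameter, guess a vertex $s_i\in Q_i\cap M$ and take the vertices of $M$ within distance $D$ of all of $X_i\cup\{s_i\}$. If $Q_i\subseteq X$, take the empty container. Choose leaders as before, with $D$ in place of $2D$.

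In both cases the leaders lie in distinct optimal clusters inside $M$. These clusters and the sets $Q_i\cap M$ serve as reserves. Filling the containers and adding $X_i$ to the $i$th set yields:

▶ **Theorem 1.** *Both rad-$k$-cluster and diam-$k$-cluster have a 2-approximation with running time $\mathcal O^*(n^{O(q)})$.*

To remove $n$ from the base, we allow $X_i$ to move to a different place. Consider radius, and suppose that $k\ge 4q/\varepsilon$. Guess which of the $Q_i$ have their centre in $X$, and guess these centres $c_i$.

For every other $i$, an *option* is a pair $(c,F)$ with $c\in M$, $F\subseteq M$ and $|F|=k-q$, such that all of $X_i\cup F$ is within distance $D$ of $c$. Separately for each $i$, collect options with pairwise disjoint sets $F$, until there are $m=\lceil 2q/\varepsilon\rceil$ of them or none can be added. Then guess one collected option $(c_i,F_i)$.

For each $i\le t$, take the container $Y_i=\{v\in M: d(v,c_i)\le 3D\}$. Among the uncovered vertices, choose leaders and their containers of radius $2D$ as above. All demands are $\ell=\lceil k-q-\varepsilon k/2\rceil$. Property (i) holds by construction, and we show that (ii) holds for some guess.

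Call $i$ *moved* if $m$ options were collected, and *kept* otherwise. If the collection stopped early, then $Q_i\cap M$ meets a collected set, as it would otherwise provide another option. Guessing that option gives $Q_i\cap M\subseteq Y_i$ by the triangle inequality in $M$. This inclusion also holds if $c_i\in X$. For every kept $i$, we can hence reserve $k-q$ vertices of $Q_i\cap M$.

Next, treat the moved indices one at a time. The reserves chosen so far contain at most $qk$ vertices. One of the $m$ disjoint sets therefore contains at most $qk/m\le\varepsilon k/2$ reserved vertices. Guess this option, and reserve its other vertices.

Finally, let $v$ be a leader and $Q$ its optimal cluster. As $v$ is in no $Y_i$, the cluster $Q$ does not belong to a kept index. So its centre is in $M$, and $Q\cap M$ lies in the container of $v$. Moreover, $Q$ meets no set $F_i$, since this would give $d(v,c_i)\le3D$. Distinct leaders have distinct clusters, so we can reserve $Q\cap M$, which has at least $k-q$ vertices.

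After filling the containers, add $X_i$ to the $i$th set, merge sets with the same $c_i$, and transfer each $c_i$ to its own set. A leader is already in its own set, as no other container includes it. The radius is at most $3D$, and every set retains at least $\ell-q\ge(1-\varepsilon)k$ vertices. This proves:

▶ **Theorem 2.** *For $k\ge4q/\varepsilon$, an $\varepsilon$-relaxed 3-approximation for rad-$k$-cluster can be computed in time $\mathcal O^*((q/\varepsilon)^{O(q)})$.*

## 4 Diameter without Relaxation

For diameter, we can move the sets $X_i$ without violating the cardinality constraint. This requires two repairs. The clusters at the new place lose vertices to $X_i$, and the cluster at the old, unknown place loses $X_i$ itself.

### 4.1 Arrangements

Let $G$ be the graph on $M$ which joins vertices at distance at most $D$. From now on, distances in this section refer to $G$, except in the definition
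$$A_i=\{v\in M: d(v,x)\le D\text{ for all }x\in X_i\}.$$
An *arrangement* is a partition of $M$ into *special* sets $S_i\subseteq A_i$ with $|S_i|\ge k_i$, one for each $i$ and possibly empty, and *ordinary* sets of cardinality at least $k$. Its *width* is the largest distance between two vertices of the same set. The optimal solution gives an arrangement into cliques. Conversely, adding $X_i$ to $S_i$ turns an arrangement of width at most 6 into a $k$-cluster of diameter at most $6D$.

It suffices to find such an arrangement for connected $G$. Indeed, every clique lies in one component. We can run the algorithm for every component and every subset of the indices, and combine successful runs by dynamic programming over subsets in time $\mathcal O^*(3^q)$.

If $G$ is complete, we try to fill the containers $A_i$ with demands $k_i$, with and without a further container $M$ of demand $k$. So assume that $G$ is connected and not complete. Fix an arrangement into cliques with special sets $S_i$, and let $K(v)$ be the clique containing $v$.

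Repeatedly delete from $A_i$ any vertex $v$ with $|N[v]\cap A_i|<k_i$. This never deletes a vertex of $S_i$.

For each $v\in M$, choose a *pivot* $\pi(v)$ with $N[v]\subseteq N[\pi(v)]$, together with two distinct non-adjacent vertices $a(v),b(v)\in N[\pi(v)]$. If $N[v]$ is not a clique, we can take $\pi(v)=v$. Otherwise some $u\in N[v]$ has a neighbour $w\notin N[v]$, and we take $\pi(v)=u$, $a(v)=v$ and $b(v)=w$. Put $Z(z)=\{v:\pi(v)\in B(z,2)\}$, and observe that
$$K(v)\subseteq B(z,3)\quad\text{for all }v\in Z(z).\tag{1}$$

### 4.2 Initial Containers

An index with $k_i=0$ initially receives an empty container. Every other index $i$ is of one of three types:

- *small*, if $|A_i|\le96q^3k$;
- *dense*, if it is not small and $|A_i\cap Z(z_i)|\ge6qk$ for some vertex $z_i$;
- *spread*, otherwise.

For each small $i$, we want a vertex $s_i\in S_i$, called an *anchor*. For each spread $i$, we want a vertex $c_i\in A_i$ such that $\pi_i=\pi(c_i)$, $a_i=a(c_i)$ and $b_i=b(c_i)$ have the following properties.

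- **(a)** No special clique meets $N[\pi_i]$.
- **(b)** For every spread $j\ne i$, the vertex $\pi_i$ has distance at least 3 from each of $\pi_j$, $a_j$ and $b_j$.

We find these vertices by two-point sampling [6]. Let $m=1536q^5$, and take a prime $P$ with $\max\{n,m\}<P\le2\max\{n,m\}$. For uniformly random $\alpha,\beta\in\mathbb Z_P$, the numbers $\xi_j=(\alpha+\beta j)\bmod P$ with $1\le j\le m$ are uniform and pairwise independent. The $j$th *sample* of $A_i$ is its element with number $\xi_j\bmod|A_i|$. Each element is hit with probability between $1/(2|A_i|)$ and $2/|A_i|$.

Let $i$ be small. Since $k\le k_i+q\le2qk_i$, a sample lies in $S_i$ with probability at least $1/(384q^4)$. By Chebyshev's inequality, all $m$ samples miss $S_i$ with probability at most $384q^4/m=1/(4q)$.

For spread $i$, let $c_i$ be the $i$th sample of $A_i$. As $i$ is not dense, every fixed vertex $z$ satisfies
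$$\Pr[\pi_i\in B(z,2)]\le\frac{2\cdot6qk}{96q^3k}=\frac1{8q^2}.$$
For (a), apply this bound to one vertex $z$ of each non-empty special clique. For (b), condition on $\xi_j$ and apply it to $\pi_j$, $a_j$ and $b_j$. These are at most $4q^2$ events in total.

Altogether the probability of failure is at most $1/4+1/2$. We can hence guess a successful pair $(\alpha,\beta)$, and then guess the anchor of each small index among its $m$ samples.

We set up the following containers.

- An index $i$ with an anchor has the special container $A_i\cap N[s_i]$, which includes $S_i$.
-  A dense index has the special container $A_i\cap B(z_i,3)$ and the ordinary container $B(z_i,3)$.
- A spread index has the special container $A_i\cap N[c_i]$ and the ordinary container $B(\pi_i,2)$.

The special container of $i$ has demand $k_i$, and all ordinary containers have demand $k$. If an index later receives an anchor, its special container is replaced by $A_i\cap N[s_i]$. Its ordinary container, if it has one, remains.

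### 4.3 Completing the Arrangement

The *marks* are the anchors found so far and the vertices $a_i,b_i$ of the spread indices. There are never more than $3q$ marks. The algorithm continues as follows.

**step (1)** Among the vertices in no container, choose a maximal set of *leaders* at pairwise distance at least 3.

**step (2)** If a leader $v$ has $|N[v]|<k$, then $K(v)$ is special. Guess its index $i$, set $s_i=v$ and return to step (1).

**step (3)** If a mark $z$ has at least $7q$ leaders within distance 2, add the ordinary container $B(z,3)$ and return to step (1).

**step (4)** At most $21q^2$ leaders are now within distance 2 of a mark. Guess whether one of them lies in a special clique. If so, guess this leader and the index, make the leader the anchor of that index, and return to step (1).

**step (5)** Add the ordinary container $B(v,2)$ for each leader $v$, and fill all containers.

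A leader never lies in a special clique which already has an anchor. Steps (2) and (4) therefore only guess indices without an anchor, and together they cause at most $q$ returns. Step (3) applies at most once per mark. There are thus $q^{O(q)}$ sequences of guesses.

Every container lies in a ball of radius 3, so a successful step (5) gives width at most 6. Property (i) follows from the maximality in step (1). It remains to establish (ii) for the correct guesses. We choose reserves in four stages, each of cardinality exactly the demand.

*Anchored indices.* If $i$ has an anchor, reserve $k_i$ vertices of $S_i$ for its special container.

*Spread indices.* If a spread index $i$ has no anchor, reserve a set $R_i$ of $k_i$ vertices in $A_i\cap N[c_i]$. Such a set exists by the deletions in Section 4.1. If $i$ has an anchor, put $R_i=\emptyset$. In both cases $R_i\subseteq N[\pi_i]$.

The cliques $K(a_i)$ and $K(b_i)$ are distinct, lie in $B(\pi_i,2)$ and are ordinary by (a). Their union has at least $k$ vertices outside $R_i$, and we reserve $k$ of these for the ordinary container.

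By (a), all these reserves avoid the special cliques. For spread $j\ne i$, property (b) shows that $N[\pi_i]$ avoids $R_j$, $K(a_j)$ and $K(b_j)$. Hence $R_i$ avoids the reserves of $j$, and the cliques $K(a_i),K(b_i)$ differ from $K(a_j),K(b_j)$. So all reserves up to this point are disjoint.

*Leaders.* The reserve of a leader $v$ will lie in $N[v]$, so reserves of distinct leaders are disjoint. The set $N[v]$ avoids every $N[\pi_i]$, as $v$ is not in the container $B(\pi_i,2)$.

If $K(v)$ is ordinary, reserve $k$ of its vertices. This clique avoids all $R_i$ and contains no $a_i$ or $b_i$, so it is disjoint from the earlier reserves.

If $K(v)$ is special, reserve any $k$ vertices of $N[v]$, which is possible by step (2). By step (4), $v$ has distance at least 3 from every mark. So $N[v]$ avoids the anchored cliques and all $K(a_i)$ and $K(b_i)$, and with that all earlier reserves. At most $q$ leaders are of this second kind.

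*Remaining containers.* What remains are the containers from step (3), the ordinary containers of dense indices, and the special containers of dense indices without an anchor. Each of them includes at least $6qk$ vertices whose cliques contain no leader of the final round:

- For a dense index, take $A_i\cap Z(z_i)$. By (1), the cliques of these vertices lie in the container $B(z_i,3)$.
- In step (3), the $7q$ leaders of that round lie in distinct cliques inside $B(z,3)$. At least $6q$ of these cliques are ordinary.

None of these vertices is reserved for a leader with an ordinary clique. Apart from the containers of such leaders, there are at most $6q$ containers: $q$ special ones, $q$ ordinary ones of dense or spread indices, $3q$ from step (3), and $q$ of leaders with a special clique. Every demand is at most $k$, so the remaining reserves can be chosen greedily.

This establishes (ii), and we conclude:

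▶ **Theorem 3.** *A 6-approximation for diam-$k$-cluster can be computed deterministically in time $\mathcal O^*(2^{O(q\log q)})$.*

## 5 Lower Bounds

We now turn to the limits of these algorithms and of those in [5]. Throughout, $r\ge1$ is an arbitrary constant and $f$ is an arbitrary computable function.

### 5.1 Radius

A cluster with its centre in $X$ can collect vertices from all over the metric. We use such clusters to add up numbers.

The starting point is the problem Vector Sum. Its input consists of lists $\Lambda_1,\dots,\Lambda_h$ of vectors in $\{0,\dots,N\}^g$, with $N\ge1$ in unary, and a target $\tau\in\{0,\dots,hN\}^g$. It asks whether one vector can be chosen from each list such that the sum is $\tau$. We recall two standard reductions, cf. [1, 11].

First, the problem is $\mathsf{W}[1]$-hard with parameter $h+g$. Given an instance of Multicoloured Clique with vertices $1,\dots,N$, use one coordinate for each ordered pair of distinct colours, and one list for each colour and for each unordered pair of colours. A vertex $v$ of colour $i$ has entry $v$ in all coordinates $(i,j)$. An edge $uv$ with colours $i,j$ has entry $N-u$ in $(i,j)$ and entry $N-v$ in $(j,i)$. All other entries are zero, and the target is $(N,\dots,N)$.

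Second, under ETH there is a $\delta>0$ such that 1-in-3-Sat with $\mu$ clauses cannot be solved in time $O(2^{\delta\mu})$ [9, 12]. For fixed $h$, split both the variables and the clauses evenly into $h$ groups. Each assignment to the $i$th group of variables gives a vector in $\Lambda_i$. The base-4 digits of its $j$th entry count the literals which it satisfies in the clauses of the $j$th group. All digits of the target are 1. No carries can occur, so this is an equivalent instance with $g=h$ and size $2^{O(\mu/h)}$.

Now take any instance of Vector Sum with $\lambda$ vectors in total. For every coordinate $j$, append a coordinate with entries $N-a_j$ and target $hN-\tau_j$. A selection then has sum $\tau$ as soon as its sum is at most $\tau$ in all $2g$ coordinates. Put
$$q_0=h+4g+1,\qquad s=8q_0(h+1),\qquad k=s(\lambda+g)N,\qquad \varepsilon=4q_0/k.$$

The vertices of $M$ have colours $0,\dots,2g$.

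- Each vector $a$ of each list has a *block* of $k$ vertices. For each $j\ge1$, exactly $sa_j$ of them have colour $j$, which accounts for $sgN<k$ vertices. The others have colour 0, and one of those is the *head* of the block.
- For $j\ge1$, the blocks contain at most $s\lambda N\le k$ vertices of colour $j$. Add vertices outside the blocks until exactly $k+s\tau_j$ have this colour.
- Add $k$ further vertices of colour 0.

The set $X$ consists of the $q_0$ vertices $x_1,\dots,x_h$, $y_0,\dots,y_{2g}$ and $y'_1,\dots,y'_{2g}$. The distance is 1 for the following pairs:

- two vertices of the same block;
- $x_i$ and the head of a block of $\Lambda_i$;
- $y_j$ and a vertex of colour $j$;
- $y_j$ and $y'_j$.

All other distances are $r+1$. On $M$ this is a metric, so $q\le q_0$ and $k\ge4q/\varepsilon$. The size of the construction is polynomial.

Suppose that some selection has sum $\tau$. Put each $x_i$ together with its selected block, with the head as centre. For $j\ge1$, exactly $k$ vertices of colour $j$ remain, and they join $y_j$ and $y'_j$. The remaining vertices of colour 0 join $y_0$. This is a $k$-cluster of radius 1.

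Conversely, consider a partition of radius at most $r$ into sets of cardinality at least $(1-\varepsilon)k$. Each vertex is then within distance 1 of its centre. Neither $x_i$ nor $y'_j$ is a centre, since at most $\lambda+1<(1-\varepsilon)k$ vertices are that close to it.

The centre for $x_i$ is therefore the head of some $a^i\in\Lambda_i$. Apart from vertices of that block, its cluster can only contain $x_i$ and $y_0$. It thus misses at most $\varepsilon k+2$ vertices of the block. Likewise, the centre for $y'_j$ is $y_j$, and this cluster has at least $k-\varepsilon k-2$ vertices of colour $j$. Counting the vertices of colour $j$ gives
$$k+s\tau_j\ \ge\ k+s\sum_{i=1}^h a^i_j-(h+1)(\varepsilon k+2).$$
Since $(h+1)(\varepsilon k+2)=(h+1)(4q_0+2)<s$, integrality implies $\sum_i a^i_j\le\tau_j$ for all $j\ge1$. So the selection has sum $\tau$.

An $\varepsilon$-relaxed $r$-approximation hence decides Vector Sum. For the instances from 1-in-3-Sat we have $q_0=5h+1$ and $n=2^{O(\mu/h)}$. A running time of $f(q)n^{o(q)}$ would be in $O(2^{\delta\mu})$ for a large enough constant $h$. This yields:

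▶ **Theorem 4.** *There is no constant factor approximation for rad-$k$-cluster with running time $\mathcal O^*(f(q))$, unless $\mathsf{FPT}=\mathsf{W}[1]$, and none with running time $\mathcal O^*(f(q)n^{o(q)})$, unless ETH fails. Both statements also hold for $\varepsilon$-relaxed approximations, where $\varepsilon$ is part of the input and $k\ge4q/\varepsilon$.*

As $1/\varepsilon\le n$, time $\mathcal O^*(f(q)(1/\varepsilon)^{o(q)})$ is excluded under ETH as well. The exponents of $n$ in Theorem 1 for radius and of $1/\varepsilon$ in Theorem 2 are thus of the right order.

To see that the ratio in Theorem 2 is optimal, we pad the construction behind Theorem 9 of [5]. Take a Set Cover instance with universe $U$ and budget $h$, and let $\mathcal S$ consist of $h$ disjoint copies $\mathcal S_1,\dots,\mathcal S_h$ of its set family. Put $\varepsilon=1/(h+3)$ and $k=|U|+|\mathcal S|+4(h+2)/\varepsilon$. Let $X=\{x_1,\dots,x_h,y,y'\}$, and let $M$ consist of $\mathcal S$, $U$ and enough *fillers* to make $n=(h+1)k$.

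Join each set to its elements and to all fillers. The distances on $M$ are those of this bipartite graph, capped at 3. The vertex $x_i$ has distance 1 from $\mathcal S_i$, and $y$ has distance 1 from $y'$, from $\mathcal S$ and from the fillers. All other distances are 3.

A cover gives a $k$-cluster of radius 1. The set chosen from $\mathcal S_i$ takes $x_i$ and the elements assigned to it, $y$ takes $y'$ and the other sets, and the fillers bring every cluster to cardinality $k$.

Conversely, an $\varepsilon$-relaxed solution has at most $h+1$ clusters, because $(h+2)(1-\varepsilon)>h+1$. If its radius is below 3, it has one centre in each $\mathcal S_i\cup\{x_i\}$ and one in $\{y,y'\}$. An element is at distance less than 3 from such a centre only if that centre is a set containing it. So at most $h$ sets cover $U$, which shows:

▶ **Theorem 5.** *Unless $\mathsf{FPT}=\mathsf{W}[2]$, there is no $\varepsilon$-relaxed $r$-approximation for rad-$k$-cluster with $r<3$ and running time $\mathcal O^*(f(q,1/\varepsilon))$, even for $k\ge4q/\varepsilon$.*

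### 5.2 Diameter

Ratio 2 is achievable for diameter with parameter $p_c$. To see that it is lost with parameter $q$, we let the clusters which meet $X$ compete for the spare vertices of other clusters.

Let $H$ be an instance of Multicoloured Independent Set with classes $W_1,\dots,W_h$ and no edges inside a class. Let $k$ be its maximum degree plus 2. We build a graph on $M$ as follows.

- For each vertex $v$ of $H$, take a clique $O_v$ of $k-1$ vertices.
- For each edge $e=uv$, select a *port* in $O_u$ and a port in $O_v$, never using a vertex twice. Add a set $T_e$ of $k-1$ new vertices, which forms a clique together with these two ports.
- For each vertex of an $O_v$ which is not a port, add $k$ new vertices which form a clique with it.

The distances on $M$ are the graph distances, capped at 3. Let $X=\{x_1,\dots,x_h\}$, where $x_i$ has distance 1 from all $O_v$ with $v\in W_i$ and distance 3 from everything else. Then $q\le h$.

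Given an independent set $v_1,\dots,v_h$ with $v_i\in W_i$, form the clusters $O_{v_i}\cup\{x_i\}$. Every $T_e$ retains at least one port, and forms a cluster with its remaining ports. Each of the other new sets forms a cluster, together with its attached vertex if that is still unused. This is a $k$-cluster of diameter 1.

Conversely, take a $k$-cluster of diameter less than 3. For distinct $u,v\in W_i$, the closed neighbourhoods of $O_u$ and $O_v$ are disjoint, so these cliques have distance 3. The cluster of $x_i$ must hence be exactly $O_{v_i}\cup\{x_i\}$ for some $v_i\in W_i$.

Suppose that $e=v_iv_j$ is an edge. All vertices at distance less than 3 from $T_e$ lie in $T_e\cup O_{v_i}\cup O_{v_j}$. A cluster which meets $T_e$ is then contained in $T_e$ and is too small. So $v_1,\dots,v_h$ are independent, and we obtain:

▶ **Theorem 6.** *Unless $\mathsf{FPT}=\mathsf{W}[1]$, there is no $r$-approximation for diam-$k$-cluster with $r<3$ and running time $\mathcal O^*(f(q))$.*

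It remains to justify the cost of guessing a partition of $X$. The problem $h\times h$ Permutation Clique asks whether a graph on the cells $\{1,\dots,h\}^2$ has a clique with exactly one cell in each row and each column. Under ETH it cannot be solved in time $2^{o(h\log h)}$ [10]. As is usual for bounds of this kind [7, 10], we encode a permutation by a partition into pairs.

Let $X$ consist of the *rows* $u_a,u'_a$ and the *columns* $w_a,w'_a$ for $1\le a\le h$. Create a *test* vertex for every ordered pair of cells $(a,b),(a',b')$ such that either $a=a'$ and $b\ne b'$, or $a\ne a'$ and the cells are not adjacent. Let $k$ be the number of tests plus 2, and add fillers until $n=2hk$. The distance is $r+1$ for the following pairs:

- two rows, or two columns;
- a row and a column of which exactly one is primed;
- the test for $(a,b),(a',b')$ and any row other than $u_a$ and $u'_{a'}$;
- that test and either of $w_b$ and $w'_{b'}$.

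All other distances are 1. Only pairs at distance $r+1$ can be conflicts, so $q\le p_c\le4h$.

A $k$-cluster has at most $2h$ sets. If its diameter is at most $r$, each set hence contains exactly one row and one column. These pairs are $\{u_a,w_{\sigma(a)}\}$ and $\{u'_a,w'_{\sigma'(a)}\}$ for two permutations $\sigma$ and $\sigma'$.

The test for $(a,b),(a',b')$ can join one of the sets if and only if $\sigma(a)\ne b$ or $\sigma'(a')\ne b'$. All tests can thus be placed if and only if $\sigma=\sigma'$ and the cells $(a,\sigma(a))$ form a clique. In that case, the fillers complete a $k$-cluster of diameter 1. As $n$ is polynomial in $h$, this gives:

▶ **Theorem 7.** *Unless ETH fails, there is no constant factor approximation for diam-$k$-cluster with running time $\mathcal O^*(2^{o(p_c\log p_c)})$, and hence none with running time $\mathcal O^*(2^{o(q\log q)})$.*

Table 1 compares the two parameters.

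| | parameter $p_c$ [5] | parameter $q$ |
|---|---|---|
| diameter | 2 | between 3 and 6 (Theorems 3 and 6) |
| radius | 3 | no constant (Theorem 4) |
| radius, $\varepsilon$-relaxed, $k\ge4q/\varepsilon$ | at most 3 | 3 (Theorems 2 and 5) |

**Table 1** Best possible ratios of parameterised approximations, assuming $\mathsf{FPT}\ne\mathsf{W}[1]$. In the last row, $1/\varepsilon$ is an additional parameter.

## 6 Conclusions

Neither ratio of [5] survives the step from a vertex cover of the conflicts to a modulator, unless $\mathsf{FPT}=\mathsf{W}[1]$. For diameter the loss is a constant factor. For radius it is unbounded, although a slight relaxation of the cardinality constraint removes it for large $k$.

We have not determined the best ratio for diameter. The factor 6 comes from containers of radius 3, while the instances behind Theorem 6 only have distances up to 3. Also, Theorem 7 does not decide the question in [5] for the larger parameter $p$, the number of vertices in conflicts, as every test vertex is in a conflict.

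All our reductions use large values of $k$. It remains open whether ratio 2 is possible for both objectives when $k$ is a parameter along with $q$.

## References

1. A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *ESA*, 2014.
2. F. N. Abu-Khzam, C. Bazgan, K. Casel, and H. Fernau. Clustering with lower-bounded sizes – A general graph-theoretic framework. *Algorithmica*, 80(9):2517–2550, 2018.
3. G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3), 2010.
4. E. Bampis, B. Escoffier, and M. Xefteris. Improved FPT approximation for non-metric TSP. arXiv:2407.08392, 2024.
5. K. Casel. Resolving conflicts for lower-bounded clustering. In *IPEC 2018*, volume 115 of *LIPIcs*, pages 23:1–23:14, 2019.
6. B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5(1):96–106, 1989.
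7. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
8. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.
9. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
10. D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.
11. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.
12. T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
13. J. Zhao, Z. Sheng, and M. Xiao. Parameterized approximation algorithms for TSP on non-metric graphs. arXiv:2503.03642, 2025.
14. J. Zhou, P. Li, and J. Guo. Parameterized approximation algorithms for TSP. In *ISAAC*, 2022.
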